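# Forward Stepwise Regression Asymptotically Dominates the Lasso for Independent Gaussian Features When $p\gg n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare forward stepwise regression with the Lasso when the $n\times p$ design has independent standard Gaussian entries, the noise is Gaussian, $p/n\to\infty$ and $n\ge(\log p)^{10}$. Loss is the excess squared error in predicting a new observation. With probability tending to one, stepwise regression with an explicit stopping rule has loss at most $1+o(1)$ times the smallest loss on the whole Lasso path. This holds uniformly over all coefficient vectors, sparse or not, and all noise levels. The stopping rule uses neither. The reverse ratio tends to infinity for strong sparse signals. Without noise, there is a range of sparsities in which stepwise regression recovers the coefficients exactly and $l_1$ minimization does not, whatever their nonzero values.

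## 1 Introduction

Best subset selection is NP-hard, and two substitutes for it are in common use. The Lasso (Tibshirani, 1996) replaces the $l_0$ penalty by an $l_1$ penalty and solves the new problem exactly. Forward stepwise regression keeps the $l_0$ problem and searches greedily.

Johnson, Lin, Ungar, Foster and Stine (2015) argued for the second choice. For orthogonal designs they compared the two penalties at each coefficient vector. They found that when the thresholds are large, $l_0$ loses at most a factor close to one, while $l_1$ can lose an unbounded factor. On an orthogonal design, however, greedy search is exact. Where it is only an approximation, their evidence was experimental. Later simulations found that neither method was uniformly better (Hastie, Tibshirani and Tibshirani, 2020).

Existing theory does not decide the question. The Lasso is understood precisely on Gaussian designs with $p$ proportional to $n$ (Donoho and Tanner, 2009; Bayati and Montanari, 2012; Miolane and Montanari, 2021), and Bellec (2018) gives lower bounds for more general designs. The guarantees for greedy methods are coarser. Orthogonal matching pursuit recovers a $k$-sparse vector from about $2k\log p$ Gaussian observations when the signal-to-noise ratio diverges (Tropp and Gilbert, 2007; Fletcher and Rangan, 2012). Under restricted isometry it is stable with $O(k\log p)$ observations (Zhang, 2011). Bounds that give away a constant factor in the sample size cannot control a ratio of losses, because near a phase transition that factor separates zero loss from positive loss.

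We work with the linear model
$$y=X\beta+\sigma\varepsilon,\qquad \beta\in\mathbb R^p,\quad\sigma\ge0,$$
where the entries of $X=(x_1,\dots,x_p)$ and of $\varepsilon\in\mathbb R^n$ are independent $N(0,1)$. All limits are taken along sequences with
$$p/n\to\infty,\qquad n\ge(\log p)^{10}.\tag{1}$$
The parameters $\beta$ and $\sigma$ are nonrandom and may vary arbitrarily along the sequence.

The Lasso with penalty $\lambda>0$ is
$$\hat\beta_\lambda=\arg\min_b\ \{\|y-Xb\|^2+\lambda\|b\|_1\}.$$
Forward stepwise regression starts from $T_0=\emptyset$. It forms $T_t$ by adding to $T_{t-1}$ the feature $j_t$ that minimizes the residual sum of squares $\mathrm{RSS}_t$. The *score* of step $t$ is
$$z_t=\{n(1-\mathrm{RSS}_t/\mathrm{RSS}_{t-1})\}^{1/2},$$
with $z_t=0$ if $\mathrm{RSS}_{t-1}=0$. Put $\gamma_t=\sqrt{2\log(p/t)}$ and $N=\lfloor n/\log(p/n)\rfloor$. We stop at
$$\hat t=\max\{1\le t\le N:\ z_i\ge\gamma_t+1\text{ for all }i\le t\},\tag{2}$$
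with $\hat t=0$ if this set is empty. The estimate $\hat\beta_{\rm step}$ is the least squares fit on $\hat T=T_{\hat t}$.

Rule (2) is a step-up rule in the manner of Benjamini and Hochberg (1995). Thresholds near $\gamma_t$ appear in George and Foster (2000) and Abramovich et al. (2006), and for forward selection in Benjamini and Gavrilov (2009).

We measure an estimate $b$ by its excess squared prediction error at a new row $x$ of the design,
$$\mathcal L(b)=\mathbb E_x(x'b-x'\beta)^2=\|b-\beta\|^2.$$
This is the random design counterpart of the predictive loss of Johnson et al. Under (1), our results are as follows.

- With probability tending to one, $\mathcal L(\hat\beta_{\rm step})\le(1+o(1))\inf_\lambda\mathcal L(\hat\beta_\lambda)$, uniformly in $\beta$ and $\sigma$.
- The reverse ratio tends to infinity for strong sparse signals.
- Without noise, stepwise regression recovers sparse vectors strictly beyond the phase transition of $l_1$ minimization. This includes vectors whose nonzero entries all have the same size.

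Section 2 states these results and explains them. The proofs are in Appendix A.

## 2 Loss Ratio Comparison

We write "whp" for "with probability tending to one."

### 2.1 Stepwise regression predicts as well as the Lasso, and sometimes far better

**Theorem 1.** *Assume (1), and let $\beta$ have exactly $k$ nonzero entries.*

*(a) Suppose that $\sigma>0$, $k\ge1$, $k\log(ep/k)=o(n)$, and every nonzero $|\beta_j|$ is at least $\sigma$. Then $\inf_\lambda\mathcal L(\hat\beta_\lambda)/\mathcal L(\hat\beta_{\rm step})\to\infty$ in probability.*

*(b) Suppose that $\sigma=0$. Then*
$$\frac{k\gamma_n^2}{n}\le1+\frac{\sqrt{\log\gamma_n}}{\gamma_n}\quad\Longrightarrow\quad\hat\beta_{\rm step}=\beta\ \text{ whp},$$
$$\frac{k\gamma_n^2}{n}\ge1+\frac{40}{\gamma_n}\quad\Longrightarrow\quad\inf_\lambda\mathcal L(\hat\beta_\lambda)>0\ \text{ whp}.$$

The two ranges in (b) eventually overlap. In the overlap stepwise regression is exact, while basis pursuit, the limit of the Lasso as $\lambda\downarrow0$, is not.

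Our main result says that the Lasso has no comparable advantage at any parameter value.

**Theorem 2.** *For every $\eta>0$ there is a $\kappa$ with the following property. If $p\ge\kappa n$ and $n\ge(\log p)^{10}$, then for every $\beta\in\mathbb R^p$ and every $\sigma\ge0$,*
$$\mathbb P\Big(\mathcal L(\hat\beta_{\rm step})\le(1+\eta)\inf_{\lambda>0}\mathcal L(\hat\beta_\lambda)\Big)\ge1-\eta.$$

The infimum is inside the probability. The Lasso may therefore be tuned by cross-validation, or by an oracle who sees both the data and $\beta$.

### 2.2 The Lasso pays for every large coefficient

One quantity governs both methods. For a proposed loss $L>0$, define
$$\tau^2=\sigma^2+L,\qquad K=\frac{nL}{\tau^2},\qquad\gamma=\gamma_{\max(K,1)},\qquad\theta=\frac{\sqrt n\,\beta}{\tau},$$
$$\rho(L)=\frac1K\sum_{j=1}^p\min(\theta_j^2,\gamma^2).\tag{3}$$

An estimate with loss $L$ faces effective noise of variance $\tau^2$. In the corresponding standard units its error budget is $K\le n$. To keep the spurious features within this budget, the Lasso needs a threshold of about $\gamma$. It then misses the coefficients below $\gamma$ and shrinks the others by $\gamma$. Thus $\rho(L)$ is the ratio of its cost to its budget.

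**Proposition 1.** *Assume (1) and fix $\eta\in(0,1/10]$. Let $L>0$ be nonrandom. Suppose that either $K\le n/2$ and $\rho(L)\ge1+\eta$, or $K>n/2$ and $\rho(L)\ge1+40/\gamma$. Then whp $\mathcal L(\hat\beta_\lambda)>L$ for all $\lambda>0$.*

The two obstacles here are those that Bellec (2018) calls the noise barrier and the large signal bias. We need them with a sharp constant and for arbitrary $\beta$.

### 2.3 Stepwise regression neither stalls nor overfits

Write $M_T=\sum_{j\notin T}\beta_j^2$ for the signal that a model $T$ omits.

**Proposition 2.** *Assume (1) and fix $\eta\in(0,1/10]$. Let $L>0$ be nonrandom. Suppose that either $K\le n/2$ and $\rho(L)\le1+\eta$, or $K>n/2$ and $\rho(L)\le1+\sqrt{\log\gamma}/\gamma$. Then whp*
$$M_{\hat T}\le(1+11\eta)L\qquad\text{and}\qquad\mathcal L(\hat\beta_{\rm step})\le M_{\hat T}+o(L).$$

Once $p/n$ is large, every $L$ satisfies the hypothesis of at least one proposition. So any loss not ruled out for the Lasso is essentially attained by stepwise regression.

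Two facts drive Proposition 2. First, a run of high scores contains few spurious features. A union bound over the $t!$ possible orders of entry is too costly to show this. We use instead a consequence of greediness: after a step with a moderate score, the residual can turn only slowly.

Second, the scores stay high until the target is reached. If many omitted coefficients are near the threshold, noise lifts some of them above it. Each true feature that enters then removes about $\gamma^2$ from the sum in (3). This gain is larger than the error caused by having chosen the model from the data.

## 3 Conclusion

For independent Gaussian features under (1), greedy search on the $l_0$ problem is asymptotically at least as accurate as the best exact solution of the $l_1$ problem, at every coefficient vector. At some coefficient vectors it is infinitely more accurate.

The result concerns out-of-sample loss and holds in probability. We do not prove a bound on the ratio of expected losses, or a result for correlated features. The error terms decay only as powers of $\log(p/n)$, and with our constants the overlap in Theorem 1(b) requires an enormous $p/n$. The theorems are therefore compatible with simulations in which the Lasso wins at moderate dimensions. They show that in this model any such advantage vanishes as $p/n$ grows.

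## Appendix A: Loss Ratio Proofs

Fix a sequence satisfying (1). We pass to subsequences when distinguishing cases, and inequalities are asserted only far enough along the sequence. The letters $C,c$ denote positive absolute constants.

Put $\ell=\log p$ and $h(t)=t\gamma_t^2$. The function $h$ is increasing on $(0,n]$. For $1\le t\le N$ we have $\gamma_n\le\gamma_t\le\sqrt{2\ell}$ and $\log\binom pt\le h(t)\le Cn$. Also $\gamma_n\to\infty$, $N\to\infty$ and $N=o(n)$.

Let $P_T$ be the projection onto the span of $X_T$, and put
$$v_T=\sigma^2+M_T,\qquad w_T=y-X_T\beta_T,\qquad r_T=(I-P_T)y,\qquad\hat r_T=r_T/\|r_T\|.$$
For fixed $T$, the vector $w_T\sim N(0,v_TI)$ is independent of $X_T$. Suppose $v_T>0$, and let $q$ be a unit vector determined by $(y,X_T)$. Gaussian conditioning gives
$$\langle x_j,q\rangle=\frac{\beta_j\langle w_T,q\rangle}{v_T}+\xi_j(T,q),\qquad j\notin T.\tag{4}$$
Given $(y,X_T)$, the vector $\xi(T,q)$ is centered Gaussian with covariance $I-\beta_{T^c}\beta_{T^c}'/v_T\preceq I$. On an enlarged probability space we may write
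$$\xi_j=g_j-\beta_jg_0/\sqrt{v_T},\tag{5}$$
where the $g_j$, $j\notin T$, are independent $N(0,1)$, and $g_0$ is an $N(0,1)$ variable correlated with them.

### A.1 Gaussian estimates

We use Gaussian concentration for Lipschitz functions without comment. We also use the fact that the singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+s$ of $\sqrt a$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001).

**Lemma 1.** *The following hold whp.*

*(a) $|\langle x_i,x_j\rangle/n-1_{\{i=j\}}|\le C\sqrt{\ell/n}$ for all $i,j$, and $\|X'u\|\ge\sqrt p\,\|u\|/2$ for all $u$.*

*(b) $\|X_T\|^2\le C(n+|T|\ell)$ for all $T$. If $|T|\le N$, the eigenvalues of $X_T'X_T$ lie in $[cn,Cn]$.*

*(c) The numbers $e_i=(1-\|(I-P_{T_{i-1}})x_{j_i}\|/\sqrt n)_+$ satisfy $\sum_{i\le t}e_i\le Ct/\gamma_t^2$ for all $t\le N$.*

*(d) $\|w_T\|^2\le(1+o(1))nv_T$, uniformly over $|T|\le N$.*

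*Proof.* Part (a) and the upper bounds in (b) are standard union bounds. For the lower bound in (b), there are at most $e^{Cn}$ sets $T$. For each, a net of fixed mesh on the unit sphere of $\mathbb R^T$ has $e^{o(n)}$ points. At a net point $u$ we have $\mathbb P(\|X_Tu\|\le a\sqrt n)\le(Ca)^n$. Take $a$ small, take the mesh small relative to $a$, and use the upper bound.

(c) For fixed $T$ of size $t$, $\det(X_T'X_T)$ is a product of independent $\chi^2_n,\dots,\chi^2_{n-t+1}$ variables. Apply Markov's inequality with $\mathbb E(\chi_m^2)^{-q}\le(m-2q)^{-q}$ and $q=\lceil\sqrt{n\ell}\rceil$. Except with probability $p^{-2t}$,
$$\log\det(X_T'X_T/n)\ge-Ct\big(t/n+\sqrt{\ell/n}\big)\ge-Ct/\gamma_t^2.$$
So this holds whp for all $|T|\le N$. For $T=T_t$ the left side equals $\sum_i\log(\|(I-P_{T_{i-1}})x_{j_i}\|^2/n)$. By (a), the positive part of each term is at most $C\sqrt{\ell/n}$. The negative part is at least $2e_i$.

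(d) Let $G$ index the $n$ largest $|\beta_j|$. There are $e^{o(n)}$ possible sets $T\cap G$, so the bound holds uniformly for them. Also $\|\beta_{T\setminus G}\|^2\le Nv_T/(n-N)=o(v_T)$. Apply (b) to $w_T=w_{T\cap G}-X_{T\setminus G}\beta_{T\setminus G}$. ∎

### A.2 The lower bound for the Lasso

We use the convex Gaussian min-max theorem (Thrampoulidis, Oymak and Hassibi, 2015), which builds on Gordon (1988) and Stojnic (2013). Let $D,U$ be compact convex sets, and let $f(d,u)$ be continuous, convex in $d$ and concave in $u$. For independent standard Gaussian vectors $g\in\mathbb R^p$ and $\tilde g\in\mathbb R^n$, put
$$\Phi=\min_{d\in D}\max_{u\in U}\{f(d,u)-u'Xd\},$$
$$\phi=\min_{d\in D}\max_{u\in U}\{f(d,u)+\|d\|\langle\tilde g,u\rangle-\|u\|\langle g,d\rangle\}.$$
Then $\mathbb P(|\Phi-\mu|>s)\le2\,\mathbb P(|\phi-\mu|\ge s)$ for all real $\mu$ and all $s>0$. Locating a minimizer by comparing the optimal values over two sets is standard in that literature.

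Write $\mathrm{soft}(a,\alpha)=\mathrm{sign}(a)(|a|-\alpha)_+$. With $\mathrm{sign}(0)=1$, the following two bounds are immediate:
$$|\mathrm{soft}(a+g,\alpha)-a|\ge\min\{|a|,(\alpha-|g|)_+\},\qquad|\mathrm{soft}(a+g,\alpha)-a|\ge(g\,\mathrm{sign}(a)-\alpha)_+.\tag{6}$$
We will also use
$$\sum_j\min\{\theta_j^2,(\gamma-1-|g_j|)_+^2\}\ge\sum_j\min(\theta_j^2,\gamma^2)\Big(1-\frac{2(1+|g_j|)}\gamma\Big).\tag{7}$$

*Proof of Proposition 1, case 1: $K\ge\ell^3$.* Let $\delta=\eta$ if $K\le n/2$, and $\delta=40/\gamma$ otherwise. Put
$$R=\sqrt K,\qquad R'=(1+\delta/5)R,\qquad\Delta=(R'-R)^2/(4\gamma).$$
For either value of $\delta$, we have $\Delta/\sqrt{K\ell}\to\infty$.

A Lasso solution has a nonzero residual $r$. By its optimality conditions it minimizes $\|y-Xb\|+\alpha\|b\|_1$ for $\alpha=\|X'r\|_\infty/\|r\|$. Lemma 1(a) gives $\alpha\in[1/2,2\sqrt n]$. Change variables to $d=\sqrt n(b-\beta)/\tau$, so that $\mathcal L(b)\le L$ means $\|d\|\le R$. Define
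$$\Phi_\varrho(\alpha)=\min_{\|d\|\le\varrho}\big\{\|\sqrt{n-K}\,\varepsilon-Xd\|+\alpha(\|\theta+d\|_1-\|\theta\|_1)\big\}.$$
It suffices to show that whp $\Phi_R(\alpha)>\Phi_{R'}(\alpha)$ for all $\alpha\in[1/2,2\sqrt n]$.

Condition on $\varepsilon$, which whp satisfies $\|\varepsilon\|^2\ge n-\sqrt{n\ell}$. Write the norm as a maximum over the unit ball. The auxiliary value $\phi_\varrho(\alpha)$ is then obtained from $\Phi_\varrho(\alpha)$ by replacing that norm by
$$\Big(\big\|\sqrt{n-K}\,\varepsilon+\|d\|\tilde g\big\|-\langle g,d\rangle\Big)_+.$$
For $\varrho\le R'$, this value is $2R'$-Lipschitz in $(g,\tilde g)$. The min-max theorem therefore gives $|\Phi_\varrho(\alpha)-\mathbb E\phi_\varrho(\alpha)|\le C\sqrt{K\ell}$, except with probability $p^{-3}$. Both terms are $R'\sqrt p$-Lipschitz in $\alpha$. A grid of mesh $1/p$ makes the bound hold whp for all $\alpha$ in our range and for $\varrho\in\{R,R'\}$.

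Next replace the expression inside the positive part by the convex function
$$F(d)=\psi(\|d\|)-\langle g,d\rangle,\qquad\psi(\varrho)=\{(n-K)\|\varepsilon\|^2+n\varrho^2\}^{1/2},$$
and call the resulting value $\bar\phi_\varrho(\alpha)$. Splitting $\tilde g$ into its components along and orthogonal to $\varepsilon$ shows that $\mathbb E|\phi_\varrho-\bar\phi_\varrho|\le CR'$. Since $\bar\phi_R\ge\bar\phi_{R'}$ always, it remains to show that $\bar\phi_R-\bar\phi_{R'}\ge\Delta/2$ on an event of probability at least $1/2$.

We take the event on which
$$\sum_j(g_j\,\mathrm{sign}(\theta_j)-\gamma+1)_+^2\ge R'^2\quad\text{and}\quad\sum_j\min\{\theta_j^2,(\gamma-1-|g_j|)_+^2\}\ge R'^2.\tag{8}$$
The first inequality holds whp, because the number of terms exceeding $1/4$ is binomial with mean at least $cKe^{\gamma/2}/\gamma$. By (7) and Markov's inequality, the second sum is at least $(1+\delta)(1-15/\gamma)K\ge R'^2$ with probability at least $3/4$.

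Write $F_+=\max_{0\le s\le1}sF$. By the minimax theorem there is an $s\in[0,1]$ such that
$$\Lambda(d)=sF(d)+\alpha(\|\theta+d\|_1-\|\theta\|_1)$$
has minimum $\bar\phi_{R'}$ over $\|d\|\le R'$. Its minimum over $\|d\|\le R$ is at most $\bar\phi_R$. Let $\nu=\max(s,\alpha/\gamma)\ge1/(2\gamma)$. The $\nu$-strongly convex function
$$Q(d)=\tfrac\nu2\|d\|^2-s\langle g,d\rangle+\alpha(\|\theta+d\|_1-\|\theta\|_1)$$
is minimized at $d^*=\mathrm{soft}(\theta+sg/\nu,\alpha/\nu)-\theta$.

We have $\|d^*\|\ge R'$. Indeed, if $\alpha/\nu\le\gamma-1$, then $\nu=s$, and we use the second bound in (6) and the first in (8). Otherwise we use the first bound in (6) and the second in (8).

Take any $d$ with $\|d\|\le R$. The segment from $d$ to $d^*$ contains a point $d_1$ of norm $R$, followed by a point $d_2$ of norm $R'$. Strong convexity gives
$$Q(d_1)-Q(d_2)\ge\nu(R'-R)^2/2\ge\Delta.$$
For $\varrho\ge R$ we have $\psi'(\varrho)\le(1+\sqrt{\ell/n})\varrho$. Hence $\Lambda-Q=s\psi(\|d\|)-\nu\|d\|^2/2$ increases by at most $\sqrt{K\ell}$ from $d_1$ to $d_2$. Thus $\Lambda(d_1)\ge\Lambda(d_2)+\Delta/2$. Convexity along the segment then gives $\Lambda(d)\ge\Lambda(d_1)$. Therefore $\bar\phi_R\ge\bar\phi_{R'}+\Delta/2$. ∎

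*Proof of Proposition 1, case 2: $K<\ell^3$.* Here $\sigma>0$. Let $L_1>L$ be the level at which $K$ equals $\ell^3$. If $\rho(L_1)\ge1+\eta$, case 1 finishes the proof. So assume otherwise.

At both levels $\tau=(1+o(1))\sigma$. For this proof only, let $\theta=\sqrt n\beta/\sigma$. Then
$$\sum_j\min(\theta_j^2,1)\le2\ell^3,\qquad\sum_j\min(\theta_j^2,\gamma^2)\ge(1+\eta)K.$$
Put $S=\{j:|\theta_j|\ge1\}$ and $\tilde X=X/\sqrt n$, and extend $\theta_S$ and $\theta_{S^c}$ by zeros. Use (4) and (5) with $q=w_S/\|w_S\|$, together with the independence of $X_S$ and $w_S$. They give a standard Gaussian vector $g\in\mathbb R^p$ such that whp
$$\tilde X'w_S/\sigma=\theta_{S^c}+g+O(\ell/\sqrt n)$$
uniformly over the coordinates.

Suppose some $\hat\beta_\lambda$ has loss at most $L$. Put $b=\sqrt n\hat\beta_\lambda/\sigma$ and $d=b-\theta_S$. Then $\|b-\theta\|^2\le(1+o(1))K$ and $\|d\|^2\le C\ell^3$. For some $\alpha>0$, the optimality conditions read
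$$b=\mathrm{soft}\big(\theta+g-u+O(\ell/\sqrt n),\ \alpha\big),\qquad u=(\tilde X'\tilde X-I)d.\tag{9}$$

Almost surely every Lasso solution has at most $n$ nonzero entries (Tibshirani, 2013). Lemma 1(b) gives $\|\tilde Xd\|^2\le C\ell^4$, and then $\|u_J\|^2\le C\ell^4$ whenever $|J|\le n/\ell$. Hence $|u_j|$, $|\theta_j|$ and $|b_j|$ are all at most $\ell^{-1/2}$, apart from at most $m=C\ell^5$ exceptional coordinates. At the other coordinates, (9) gives $|g_j|\le\alpha+4\ell^{-1/2}$. It also gives $|g_j|\ge\alpha-3\ell^{-1/2}$ if $b_j\ne0$.

Define $a$ by $p\,\mathbb P(|g_1|>a)=2m$, so that $a=\gamma_1-o(1)$. Whp more than $m$ of the $|g_j|$ exceed $a$, and at most $Cm$ exceed $a-7\ell^{-1/2}$. The first fact forces $\alpha\ge a-4\ell^{-1/2}$. The second then shows that $d$ has at most $C\ell^5$ nonzero entries. So $\|d\|_1\le C\ell^4$, and Lemma 1(a) gives $\|u\|_\infty\le C\ell^4\sqrt{\ell/n}=o(1)$.

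Since $\gamma\le\gamma_1$, (6) and (9) show that $\|b-\theta\|^2$ is at least the left side of (7). By Markov's inequality, that sum is whp at least $(1-o(1))(1+\eta)K$. This is a contradiction, and none of the events used depends on $\lambda$. ∎

### A.3 The upper bound for stepwise regression

Throughout this subsection $L$ satisfies the hypothesis of Proposition 2. In particular $\rho(L)\le1+\eta$. Put
$$t_0=\lceil K/\gamma^5\rceil,\qquad\text{so that}\qquad\gamma_{t_0}\le\gamma+o(1).$$

Let $G_t$ index the $\lceil t+32K\rceil$ largest $|\beta_j|$. We claim that
$$n\beta_j^2\le v_T/16\qquad\text{whenever }j\notin G_t\text{ and }|T|\le t.\tag{10}$$
If $v_T\ge\tau^2$, this follows from $\rho(L)\le2$. Otherwise $M_T<L$, so $nM_T\le Kv_T$, and the claim follows from $32K\beta_j^2\le M_T$.

We give each model $T$ of size $t\le N$ a code length, with $H(\emptyset)=0$:
$$H(T)=\begin{cases}h(t),&1\le t<t_0,\\[2pt] \tfrac12\gamma_t^2\,|T\setminus G_t|+6t\log\gamma_t,&t\ge t_0.\end{cases}$$
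Then $\sum_{|T|=t}e^{-H(T)}\le1$. For $t\ge t_0$ this follows from $|G_t|\le34t\gamma_t^5$ and $\binom pf\le e^t(p/t)^f$.

For fixed $T$, $\|P_Tw_T\|^2$ has the law of $v_T\chi_t^2$. A union bound therefore gives, whp,
$$\|P_Tw_T\|^2\le Cv_TH(T)\qquad\text{for all }|T|\le N.\tag{11}$$

**Lemma 2.** *Whp the following holds for every $t\in[t_0,N]$ such that $z_1,\dots,z_t\ge\gamma_t+1$. At most $Ct\log\gamma_t/\gamma_t$ features $j\in T_t$ satisfy $n\beta_j^2<0.8\,\gamma_t^2v_{T_{t-1}}$. Moreover, $H(T_t)\le Ct\gamma_t\log\gamma_t$.*

*Proof. Step 1: a uniform bound.* A *scheme with $B$ levels* on a set $T$ of size $t$ consists of:

- a strictly increasing chain $T^1\subset\dots\subset T^{B+1}=T$ with $v_{T^B}>0$;
- sets $I_b\subset T^{b+1}\setminus T^b$ for $b\le B$;
- for each $b\le B$, a unit vector $q_b$, specified either as $\hat r_{T^b}$ or as the normalization of $\hat r_{T^b}-\hat r_{T^a}$ for a given $a<b$.

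There are at most $(2B)^{2t}$ such schemes on $T$. For a fixed scheme, let
$$W=\sum_{b\le B}\sum_{j\in I_b}\xi_j(T^b,q_b)^2.$$
The terms at level $b$ are determined by $(y,X_{T^{b+1}})$. Successive conditioning in (4) thus gives $\mathbb Ee^{sW}\le(1-2s)^{-t/2}$ for $0\le s<1/2$. Take $2s=1-\gamma_t^{-2}$ and use $H(T)\le Ct\gamma_t^2$. A union bound shows that whp, for all $t\le N$ and all schemes,
$$W\le2H(T)+Ct\log(B\gamma_t).\tag{12}$$
The leading constant 2 will matter.

*Step 2: chaining along the path.* Fix $t$ as in the statement. Call a step $i\le t$ *weak* if $n\beta_{j_i}^2<0.8\gamma_t^2v_{T_{t-1}}$, and *tiny* if $j_i\notin G_t$. By (10), tiny steps are weak.

Put $\mu_i=1/2$ for tiny steps and $\mu_i=0.9\gamma_t$ for the other weak steps. By (10) and Lemma 1(d), the mean term in (4) for $j=j_i$ has absolute value at most $\mu_i$. This holds at every earlier model on the path and for every unit vector $q$.

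Let $Z_i=|\langle x_{j_i},\hat r_{T_{i-1}}\rangle|$. We claim that if $z\ge\gamma_t$ and $I$ is a set of weak steps whose scores are at most $z$, then
$$\sum_{i\in I}(Z_i-\mu_i)_+^2\le2H(T_t)+Ct\log z.\tag{13}$$

Split $(0,t]$ into $2^k$ equal half-open intervals. For $i\in I$, let the *anchor* $a_k(i)$ be the first element of $I$ in the interval containing $i$. Put $q_k(i)=\hat r_{T_{a_k(i)-1}}$. For large $k$ we have $a_k(i)=i$.

The step $a=a_k(i)$ was greedy and had score at most $z$. So $|\langle x_j,\hat r_{T_{a-1}}\rangle|\le2z$ for every $j$. As in Das and Kempe (2011), the eigenvalue bound in Lemma 1(b) now controls the joint gain of the following steps:
$$\|r_{T_{a-1}}-r_{T_{i-1}}\|^2\le\frac{\|X_{T_{i-1}}'r_{T_{a-1}}\|^2}{cn}\le\frac{Ct2^{-k}z^2}{n}\,\|r_{T_{a-1}}\|^2.$$
Consequently $\|q_{k+1}(i)-q_k(i)\|\le Cz2^{-k/2}$.

The anchors at resolution $k+1$ include those at resolution $k$. The models just before these anchors form a scheme with at most $2^{k+1}$ levels, in which each $j_i$ is assigned to its own anchor. We take the normalized nonzero increments as directions. Then (4) and (12) give
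$$\Big(\sum_{i\in I}\langle x_{j_i},q_{k+1}(i)-q_k(i)\rangle^2\Big)^{1/2}\le Cz2^{-k/2}\sqrt{t(\gamma_t^2+k)}.$$
These bounds sum to at most $\sqrt t/\gamma_t$ over $k\ge k_0=\lceil8\log_2z\rceil$.

Apply (12) once more at resolution $k_0$, with directions $q_{k_0}(i)$. The square root of the left side of (13) is then at most
$$\{2H(T_t)+Ct\log z\}^{1/2}+\sqrt t/\gamma_t.$$
Squaring, and using $H(T_t)\le Ct\gamma_t^2$, proves (13).

*Step 3: counting.* First take the weak steps with scores in $(z/2,z]$, where $z=2^m\gamma_t^2$ and $m\ge1$. Lemma 1(b) gives $Z_i-\mu_i\ge cz$. By (13), there are at most $Ct(\gamma_t^2+\log z)/z^2$ such steps. Summing over $m$, at most $Ct/\gamma_t^2$ weak steps have scores above $\gamma_t^2$.

Among the remaining weak steps, let $f_0$ be the number that are tiny and $f_1$ the number that are not. Then
$$2H(T_t)\le f_0\gamma_t^2+Ct\log\gamma_t.$$
Also $Z_i\ge(\gamma_t+1)(1-e_i)$, so
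$$(Z_i-\mu_i)_+^2\ge(\gamma_t+1-\mu_i)^2-C\gamma_t^2e_i.$$
Lemma 1(c) and (13), with $z=\gamma_t^2$, yield
$$f_0(\gamma_t+\tfrac12)^2+f_1\gamma_t^2/100\le f_0\gamma_t^2+Ct\log\gamma_t.$$
Hence $f_0+f_1\le Ct\log\gamma_t/\gamma_t$, and both conclusions follow. ∎

**Lemma 3.** *Whp, every $t\ge0$ with $M_{T_t}\ge(1+10\eta)L$ satisfies*
$$t<\max(t_0,\,1.5K/\gamma^2)\qquad\text{and}\qquad z_{t+1}\ge\gamma+2.$$

*Proof.* Let $S=\{j:\theta_j^2\ge0.8\gamma^2\}$, so that $|S|\le1.4K/\gamma^2$. If $S$ is empty, then $M_\emptyset=\rho(L)L$ and there is nothing to prove. We may therefore assume $K\ge0.7\gamma^2$.

*Step 1: two uniform events.* For $A\subset S$ with $v_A>0$, and for $j\notin A$, put
$$a_j=\frac{\sqrt n\,|\beta_j|}{\sqrt{v_A}},\qquad Y_j=\frac{\mathrm{sign}(\beta_j)\langle x_j,w_A\rangle}{\|w_A\|}.$$
By (4) and (5), on the coordinates in $S\setminus A$ we have $Y=a+g+u$, where $g$ is standard Gaussian and
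$$\|u\|\le\big|\|w_A\|/\sqrt{v_A}-\sqrt n\big|+|g_0|.$$

The map $g\mapsto\|(a+g-\gamma-3)_+\|$ is 1-Lipschitz, so its mean is within 1 of its root mean square. For each $m\ge t_0$, there are at most $\gamma^{4m}$ subsets $A\subset S$ with $|A|\le m$. Gaussian concentration now shows that whp, for all such $m$ and $A$,
$$\sum_{j\in S\setminus A}\mathbb E_g(a_j+g_j-\gamma-3)_+^2\le C\sum_{j\in S\setminus A}(Y_j-\gamma-3)_+^2+Cm\log\gamma.\tag{14}$$

Next, $|S|=o(n)$, and $X_{S\setminus T}$ is independent of $X_T$. Union bounds therefore give, whp for all $A\subset S$ and all $|T|\le N$,
$$\|w_A\|^2\ge nv_A/2,\qquad\|P_TX_{S\setminus T}\|^2\le C(|S|+H(T)).\tag{15}$$

*Step 2: the model reached so far.* We argue by induction on $t$. Suppose $T=T_t$ satisfies $M_T\ge(1+10\eta)L$, and that the conclusions hold at all earlier times. Then $t\le\min(K,N)$ and $z_1,\dots,z_t\ge\gamma+2$. Put
$$A=T\cap S,\qquad F=T\setminus S,\qquad m=\max(t,t_0),\qquad D=H(T)+|F|\gamma^2.$$
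Note that $\tau^2\le v_T\le v_A$.

If $t\ge t_0$, then $\gamma\le\gamma_t\le\gamma+1$, and Lemma 2 applies. Every member of $F$ is among the features it counts. Therefore $|A|=(1-o(1))t$, which gives $t<1.5K/\gamma^2$. Also $D\le Ct\gamma\log\gamma$.

If $t<t_0$, then $D\le Ct_0\gamma^2$ and $t_0\gamma^4\le n$. In both cases the bound on $t$ holds, and
$$(|S|+D)D/n\le Cm\log^2\gamma.\tag{16}$$

*Step 3: a low score leaves little signal above the threshold.* Suppose that $z_{t+1}<\gamma+2$. By Lemma 1(a), $|\langle x_j,r_T\rangle|\le(\gamma+3)\|r_T\|$ for all $j$.

The decomposition $w_A=r_T+P_Tw_A$ is orthogonal, so $\|r_T\|\le\|w_A\|$. By (11) and Lemma 1(b),
$$\|P_Tw_A\|^2=\|X_F\beta_F+P_Tw_T\|^2\le Cv_AD.$$
Together with (15) and (16), this gives
$$\sum_{j\in S\setminus A}(Y_j-\gamma-3)_+^2\le\frac{\|X_{S\setminus T}'P_Tw_A\|^2}{\|w_A\|^2}\le Cm\log^2\gamma.$$

Put $\omega=1+\sqrt{\log\gamma}$. If $a_j=\gamma-\omega+s$ with $s\ge0$, then $a_j^2-(\gamma-\omega)^2\le2\gamma(1+s)^2$, whereas
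$$\mathbb E_g(a_j+g_j-\gamma-3)_+^2\ge(1+s)^2\,\mathbb P(g_j>\omega+4)\ge(1+s)^2\gamma^{-2/3}.$$
For $j\notin S$ we have $a_j\le|\theta_j|<\gamma-\omega$. Since $\gamma^{5/3}\log^2\gamma=o(\gamma^2)$, (14) yields
$$\frac{nM_A}{v_A}=\sum_{j\notin A}a_j^2\le\sum_{j\notin A}\min\{a_j^2,(\gamma-\omega)^2\}+o(m\gamma^2).\tag{17}$$

*Step 4: the contradiction.* Multiply (17) by
$$\vartheta=\frac{v_AL}{\tau^2M_A}=\frac Kn+\Big(1-\frac Kn\Big)\frac L{M_A}\le1.$$
The result is
$$K\le\sum_{j\notin A}\min\Big\{\frac L{M_A}\theta_j^2,\ \vartheta(\gamma-\omega)^2\Big\}+o(m\gamma^2).$$
Here $L/M_A\le1/(1+10\eta)$. Each summand is therefore at most $\varrho\min(\theta_j^2,\gamma^2)$, where $\varrho=1-2\eta$ if $K\le n/2$, and $\varrho=1-\omega/\gamma$ otherwise. Furthermore,
$$\sum_{j\notin A}\min(\theta_j^2,\gamma^2)\le\rho(L)K-0.8\gamma^2|A|.$$
By hypothesis $\varrho\,\rho(L)\le1-\delta$, where $\delta=\eta$ if $K\le n/2$, and $\delta=1/\gamma$ otherwise. We conclude that
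$$\delta K+0.4\,\gamma^2|A|\le o(m\gamma^2).$$

If $t\ge t_0$, this contradicts $|A|=(1-o(1))m$. If $t<t_0$, the right side is $o(\gamma^2+K/\gamma^3)$. This is $o(\delta K)$, because $K\ge0.7\gamma^2$ when $\delta=\eta$, and $K>n/2\gg\gamma^3$ when $\delta=1/\gamma$. So we again have a contradiction. Hence $z_{t+1}\ge\gamma+2$. ∎

*Proof of Proposition 2.* Let $t^*$ be the first $t$ with $M_{T_t}<(1+10\eta)L$. By Lemma 3, $t^*\le N$ and $z_i\ge\gamma+2$ for all $i\le t^*$. If $\hat t\ge t^*$, the first assertion holds. This is necessarily so when $t^*\ge t_0$, since then $\gamma_{t^*}+1\le\gamma+2$.

It remains to treat $\hat t<t^*<t_0$. For $m<t_0$ we have $h(m)\le CK/\gamma^3=o(n)$. A union bound shows that whp
$$\|r_T\|^2\ge nv_T/2,\qquad\sum_{j\in J}\xi_j(T,\hat r_T)^2\le Ch(m)$$
for all $1\le m<t_0$ and all disjoint $T,J$ of size at most $2m$ with $v_T>0$.

Let $\hat t<m\le t^*$. By (2), some step $i$ with $\hat t<i\le m$ has $z_i<\gamma_m+1$. Take $T=T_{i-1}$ and $J=T_{2m}\setminus T$. Then (4) gives $\|\beta_J\|\,\|r_T\|/v_T\le C\sqrt{h(m)}$, and hence
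$$M_{T_{m-1}}-M_{T_{2m}}\le\|\beta_J\|^2\le Cv_{\hat T}\,h(m)/n.$$
Sum this over $m=2^k(\hat t+1)\le t^*$. The values $h(m)$ grow geometrically, so
$$M_{\hat T}-M_{T_{t^*}}\le\frac{Cv_{\hat T}K}{n\gamma^3}\le\frac{CM_{\hat T}}{\gamma^3}.$$
The last step uses $M_{\hat T}\ge L$. Thus $M_{\hat T}\le(1+11\eta)L$ in this case too.

For the second assertion, Lemma 1(b) and (11) give
$$\mathcal L(\hat\beta_{\rm step})\le M_{\hat T}+Cv_{\hat T}H(\hat T)/n.$$
We know that $v_{\hat T}\le3\tau^2$. If $\hat t<t_0$, then $H(\hat T)\le CK/\gamma^3$, and the last term is $o(L)$.

If $t=\hat t\ge t_0$, Lemma 2 shows that at least $t/2$ coefficients satisfy $n\beta_j^2\ge0.8\gamma_t^2v_{\hat T}$. Also $\gamma^2\tau^2\ge\gamma_t^2v_{\hat T}/4$. The bound $\rho(L)\le2$ then implies $t\gamma_t^2v_{\hat T}\le CnL$. By Lemma 2 again, the last term is at most $CL\log\gamma_t/\gamma_t=o(L)$. ∎

### A.4 Proofs of the theorems

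Fix $\eta\in(0,1/10]$. Call $L$ *attainable* if it satisfies the hypothesis of Proposition 2, and let $L_0$ be the infimum of the attainable levels. It is finite, since $\rho(L)\le\|\beta\|^2/L$.

**Lemma 4.** *If $L_0=0$, then $\hat\beta_{\rm step}=\beta$ whp.*

*Proof.* If $\sigma>0$ and $\beta\ne0$, then $\rho(L)\to\infty$ as $L\downarrow0$, so $L_0>0$. The case $\sigma=0$, $\beta=0$ is trivial.

If $\sigma>0$ and $\beta=0$, choose $L$ with $K\le1$, so that $t_0=1$. Every feature is counted in Lemma 2, which forces $\hat t=0$.

If $\sigma=0$ and $\beta\ne0$, choose an attainable $L$ with $3L<\min_{\beta_j\ne0}\beta_j^2$. By Proposition 2, $\hat T$ contains the support of $\beta$. The least squares fit is then exact. ∎

*Proof of Theorem 1.* (a) Let $L_-$ and $L_+$ be the levels with $K=k\gamma_k^2/2$ and $K=2k\gamma_k^2$. At both levels $K=o(n)$, $\gamma\sim\gamma_k$, and every nonzero $|\theta_j|$ exceeds $\gamma$. Hence
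$$\rho(L_-)\to2,\qquad\rho(L_+)\to\tfrac12,\qquad L_+\sim4L_-=o(\sigma^2).$$
By Proposition 1, whp every Lasso solution has loss above $L_-$. By Proposition 2, whp $M_{\hat T}<\sigma^2$. This forces $M_{\hat T}=0$, so $\mathcal L(\hat\beta_{\rm step})=o(L_+)$.

(b) When $\sigma=0$ we have $K=n$ and $\gamma=\gamma_n$ at every level. Also $\rho(L)=k\gamma_n^2/n$ for all sufficiently small $L$. The first implication follows from Lemma 4, and the second from Proposition 1. ∎

*Proof of Theorem 2.* It suffices to prove the inequality whp along an arbitrary sequence satisfying (1). If $L_0=0$, apply Lemma 4.

Otherwise choose an attainable $L\le(1+\eta)L_0$. Proposition 2 gives, whp,
$$\mathcal L(\hat\beta_{\rm step})\le(1+12\eta)(1+\eta)L_0.$$
The level $(1-\eta)L_0$ is not attainable. Since eventually $\sqrt{\log\gamma}\ge40$, it satisfies the hypothesis of Proposition 1. Thus, whp,
$$\inf_\lambda\mathcal L(\hat\beta_\lambda)\ge(1-\eta)L_0.$$
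As $\eta$ is arbitrary, the theorem follows. ∎
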